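# On Markov chains with jointly uncertain data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanc and den Hertog showed that convex uncertainty acting separately on each state of a Markov chain gives a convex set of stationary distributions. We extend this result to irreducible chains whose states are, in addition, coupled by a joint block-diagonal ellipsoid. Let $\sigma$ be the largest first-order relative change of a stationary probability over the ellipsoid. If $\sigma\le 1/3$, the set of stationary distributions is convex. If the separate constraints are polyhedral, uncertainty intervals can then be computed to relative accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For such constraints there is also a fully polynomial approximation scheme under every fixed bound on $\sigma$ below $1/2$. Unless P = NP, neither $1/3$ nor $1/2$ can be increased.

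**JEL code:** C61

**Keywords:** Markov chain; Ellipsoidal uncertainty; Non-rectangular uncertainty; Hidden convexity; Approximation scheme.

## 1 Introduction

The usual confidence region for an estimated transition matrix is a single ellipsoid. It is block-diagonal, because the estimates for different states are asymptotically independent [1]. It nevertheless couples the states: a large deviation in one state leaves less room for the others, cf. [17]. Can one still compute the range of a stationary probability, or of a mean queue length, over such a region? We answer this question in terms of a number $\sigma$, the largest relative half-width of the linearized uncertainty intervals for the stationary probabilities. This number is obtained from the nominal chain by linear algebra.

Most earlier work excludes coupling. Regions that constrain each state separately are called column-wise or rectangular, and recent algorithms for them are given in [3], [20]. General coupled regions lead to strongly NP-hard problems [18], although factor models with independent factors are tractable [7]. Li, Sutter and Kuhn [12] compute stationary points over a joint likelihood region, and Ariu et al. [2] search over the allocations of the joint budget to the states. The methods of [11] for general convex regions have either an error that depends on the degree of coupling or a running time exponential in the dimension. Kumar et al. [10] treat discounted chains and unweighted $L_p$ balls on which the nonnegativity constraints are inactive. They reduce the problem to constrained matrix norm maximizations, which for $p=2$ they approximate by a spectral method. Finally, Polyak's principle [15], that a regular smooth map takes sufficiently small balls to convex sets, is a qualitative forerunner of our convexity result.

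Our starting point is the paper of Blanc and den Hertog [4]. They proved that a convex column-wise region yields a convex set of stationary distributions, and reduced the computation of uncertainty intervals to linear or second order cone optimization. They also pointed out that convexity and tractability may be lost under coupling. For irreducible chains, we keep their column-wise constraints, add a joint block-diagonal ellipsoid, and obtain three results. The computational statements concern polyhedral column-wise constraints.

First, convexity and polynomial solvability persist for $\sigma\le1/3$, whatever the number of states or the mixing time. Second, a fully polynomial approximation scheme with relative error exists under every fixed bound on $\sigma$ below $1/2$, although the problem is no longer convex. Third, both constants are best possible unless P = NP. To our knowledge, neither the thresholds nor the scheme have appeared before.

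Our change of variables is that of [4], which goes back to Dantzig [6]. It does not make the joint constraint function convex, so further arguments are needed. The scheme uses a sparsification theorem of Cohen, Nelson and Woodruff [5], a covering argument of Zhang [19], and the idea of gridding a few nonconvex directions, cf. Vavasis [16]. The hardness proofs use a variant of the polytopes of Pardalos and Vavasis [14] and Matsui [13].

Section 2 formulates the problem, the main theorem and the transformation. Section 3 treats $\sigma\le 1/3$, and Section 4 gives the approximation scheme. Section 5 contains the lower bounds, and Section 6 some final remarks.

Throughout, $\mathbf 1$ is a vector of ones and $|c|$ is the vector of absolute values of $c$. For scalars $y_j$ and scalars or vectors $z_j$, we write $y\circ z$ for the vector with blocks $y_jz_j$.

## 2 Markov chains with a joint ellipsoidal constraint

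### 2.1 Problem formulation

Let $\mathcal S$ be a set of $N$ states. As in [4], put $A=I-P^T$ for a discrete-time chain with transition matrix $P$, and let $A$ be minus the transposed generator in continuous time. Column $j$ of $A$ describes the transitions out of state $j$. It depends on a parameter vector $z_j\in\mathbb R^{d_j}$ through
$$a_j=a_j^0+B_jz_j,\qquad z_j\in Z_j,\qquad \mathbf 1^TB_j=0 .$$
Each $Z_j$ is closed and convex, contains $0$, and produces valid columns. Let $z=(z_j)\in\mathbb R^d$ and $Z=\prod_jZ_j$. For positive definite matrices $F_j$, the uncertainty region is
$$\mathcal U=\{z\in Z\mid \|z\|\le1\},\qquad \|z\|^2=\sum_{j\in\mathcal S}z_j^TF_jz_j. \tag{1}$$
Inner products, gradients and projections refer to this norm. Formulas are written in blockwise orthonormal coordinates. The algorithms only use the inner product, so they run in rational arithmetic in the original coordinates.

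We assume that the chain is irreducible for all $z\in\mathcal U$. Its stationary distribution $\pi(z)>0$ is then the unique solution of $A(z)x=0$, $\mathbf 1^Tx=1$, and is smooth near $\mathcal U$. We study the set $\mathcal X=\{\pi(z)\mid z\in\mathcal U\}$ and the problem
$$\min\{c^T\pi(z)\mid z\in\mathcal U\}. \tag{2}$$
The *nominal* and the *maximal sensitivity* are
$$\sigma=\max_i\|\nabla\log\pi_i(0)\|,\qquad \kappa=\max_{z\in\mathcal U}\max_i\|\nabla\log\pi_i(z)\|. \tag{3}$$

In all computational statements the data are rational, with encoding length $L$, and each $Z_j$ is a full-dimensional polytope given by inequalities. For $0<\varepsilon\le 1/2$, an *$\varepsilon$-solution* is a point $z\in\mathcal U$ with
$$c^T\pi(z)\le c^T\pi(z^*)+\varepsilon\,|c|^T\pi(z^*),$$
where $z^*$ is optimal. For $c\ge0$ or $c\le0$ this is a relative error, so it remains meaningful for rare events.

**Theorem 1**

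*(a) If $\sigma\le1/3$, then $\mathcal X$ is convex, and an $\varepsilon$-solution can be computed in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*(b) Given a positive integer $K\ge\kappa$, an $\varepsilon$-solution can be computed in time $(KL)^{O(K^3)}\varepsilon^{-O(K^2)}$. If $\sigma\le\bar\sigma<1/2$, one may take $K=\lceil1/(1-2\bar\sigma)\rceil$.*

*(c) Fix $\bar\sigma>1/3$. There is a three-state instance with $\sigma\le\bar\sigma$ and nonconvex $\mathcal X$. Unless P = NP, no algorithm finds $\varepsilon$-solutions of all instances with $\sigma\le\bar\sigma$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*

*(d) Fix $\bar\sigma>1/2$. Unless P = NP, no algorithm finds $\varepsilon$-solutions of all instances with $\sigma\le\bar\sigma$ in time polynomial in $L$ and $1/\varepsilon$.*

*(e) Under the Exponential Time Hypothesis there is a $\beta>0$ such that, for every sufficiently large fixed $K$, no algorithm finds $\varepsilon$-solutions of all instances with $\kappa\le K$ in time $\mathrm{poly}(L)\,\varepsilon^{-\beta K^2}$.*

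The hypothesis in (e) states that, for some $\beta_0>0$, 3-SAT with $n$ variables cannot be solved in time $2^{\beta_0n}\mathrm{poly}(n)$ [9].

### 2.2 Transformation of the optimization problem

Fix a base point $\bar z\in\mathcal U$, and put $\bar x=\pi(\bar z)$ and $g_j=\nabla\log\pi_j(\bar z)\in\mathbb R^d$. For $\eta\in\mathbb R^d$ define
$$y_j(\eta)=1+\langle g_j,\eta\rangle,\qquad z_j(\eta)=\bar z_j+\frac{\eta_j}{y_j(\eta)},\qquad \Phi(\eta)=\|z(\eta)\|^2. \tag{4}$$

**Lemma 1** *The map $\eta\mapsto z(\eta)$ is a bijection from*
$$\mathcal K=\{\eta\mid y(\eta)>0,\ \ \eta_j\in y_j(\eta)(Z_j-\bar z_j)\text{ for all }j,\ \ \Phi(\eta)\le1\}$$
*onto $\mathcal U$. Its inverse is $\eta_j(z)=(\pi_j(z)/\bar x_j)(z_j-\bar z_j)$, and $\pi(z(\eta))=\bar x\circ y(\eta)$ on $\mathcal K$.*

**Proof** Differentiate the balance equations at $\bar z$ in direction $\eta$. This shows that $w=\bar x\circ y(\eta)-\bar x$ is the unique solution of
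$$A(\bar z)w+\sum_j\bar x_jB_j\eta_j=0,\qquad \mathbf 1^Tw=0 .$$
If $\mathbf 1^Tx=1$ and $\bar x_j\eta_j=x_j(z_j-\bar z_j)$ for all $j$, then
$$A(z)x=A(\bar z)(x-\bar x)+\sum_j\bar x_jB_j\eta_j .$$
Hence $A(z)x=0$ if and only if $x=\bar x\circ y(\eta)$. Apply this once with $x=\bar x\circ y(\eta)$ for $\eta\in\mathcal K$, and once with $x=\pi(z)$ for $z\in\mathcal U$. $\square$

Thus the objective is affine in $\eta$, and the constraints of $\mathcal K$ other than $\Phi\le1$ define a convex set. To study $\Phi$, move $\eta$ in a direction $h$. Let $v_j=\langle g_j,h\rangle$, and let $\delta$ be the derivative of $z$. Differentiating $\eta=y\circ(z-\bar z)$ twice gives
$$h=y\circ\delta+v\circ(z-\bar z),\qquad \Phi'=2\langle z,\delta\rangle,\qquad \Phi''=2\|\delta\|^2-4\sum_j\frac{v_j}{y_j}\langle z_j,\delta_j\rangle. \tag{5}$$

## 3 Markov chains with nominal sensitivity at most one third

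This section proves Theorem 1(a). We bound $\Phi''$ state by state, using a one-parameter family of inequalities. For $0<m<1$ put $m'=1-m$ and
$$p=\sqrt{\frac m{1+m}},\quad q=\sqrt{\frac{m'}{1+m'}},\quad Y=\frac{p+q}2,\quad \rho=\frac{p-q}{p+q},\quad W=mp+m'q. \tag{6}$$
Note that $\rho$ increases continuously and strictly from $-1$ to $1$ with $m$.

**Lemma 2** *(i) $9W^2\ge4(1-mm')$.*

*(ii) Let $|\rho|\le\frac12$, $|s|\le1$ and $e^2\le(\frac14-\rho^2)(1-s^2)$. Put $y=Y(1+\rho s+e)$ and $v=\frac12(mp-m'q+Ws)$. Then $y>0$, and for all vectors $a,b$,*
$$\|yb+va\|^2\le\|b\|^2-2\Big(\frac vy-m+m'\Big)\langle a,b\rangle+(1-mm')\|a\|^2. \tag{7}$$

**Proof** (i) Let $x=mm'$ and $r=pq=\sqrt{x/(2+x)}\le\frac13$. Expanding the square gives
$$(2+x)W^2=1-2x-2x^2+2x\sqrt{x(2+x)} .$$
Substituting $x=2r^2/(1-r^2)$, we obtain
$$9W^2-4(1-x)=\frac{1-30r^2+72r^3-27r^4}{2(1-r^2)}=\frac{(1-3r)^2(1+6r-3r^2)}{2(1-r^2)}\ge0 .$$

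(ii) By Cauchy–Schwarz, $|\rho s+e|\le\frac12$. Since $p$ is concave in $m$, we have $Y\le1/\sqrt3$. Therefore $0<y<1$.

The right side of (7) minus the left side is a quadratic form in $(a,b)$, in which $\|b\|^2$ has the coefficient $1-y^2>0$. It suffices to show that its $2\times2$ determinant is nonnegative. This determinant, multiplied by $y^2$, equals
$$D(v)=3mm'y^2-(1-mm')y^4+2(m-m')y(1+y^2)v-(1+3y^2)v^2 .$$
Comparing coefficients of $y$, with $p^2(1+m)=m$, gives
$$D(mp)=-(y-p)^2\big[(1-mm')y^2+2p(1-m^2)y+m^2\big].$$
The bracket is at most $y^2+(1-m^2)(1+y^2)+m^2\le1+3y^2$. So $D(mp)\ge-(1+3y^2)(y-p)^2$. By symmetry, $D(-m'q)\ge-(1+3y^2)(y-q)^2$.

With $t=(1+s)/2$ we have $v=t\,mp-(1-t)m'q$. As $D$ is quadratic in $v$,
$$\begin{aligned}\frac{D(v)}{1+3y^2}&\ge t(1-t)W^2-t(y-p)^2-(1-t)(y-q)^2\\&=\tfrac14(1-s^2)W^2-Y^2\big[e^2+\rho^2(1-s^2)\big]\ \ge\ \tfrac14(1-s^2)(W^2-Y^2).\end{aligned}$$
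Finally, $W-Y=\frac12(m-m')(p-q)\ge0$. $\square$

**Lemma 3** *Let $\bar z=0$ and $\sigma\le1/3$. Suppose that $\|\eta\|\le3/2$, $\Phi(\eta)<1$, and $\Phi'=0$ in a direction $h\ne0$. Then $\Phi''>0$.*

**Proof** We have $y_j\ge\frac12$, $\eta=y\circ z$ and $\langle z,\delta\rangle=0$. Also $\delta\ne0$, since otherwise (5) gives $\|h\|=\|v\circ z\|\le\|h\|/3$. For $\tau\in\mathbb R$ put
$$h^\tau=h+\tau\eta,\qquad v_j^\tau=v_j+\tau y_j=\tau+\langle g_j,h^\tau\rangle ,$$
so that $h^\tau=y\circ\delta+v^\tau\circ z$. This vector is never zero. Indeed, $h^\tau=0$ would give $y\circ\delta=-\tau z$, and hence $\sum_jy_j\|\delta_j\|^2=0$.

Let $u=h^\tau/\|h^\tau\|$, and choose $m=m(\tau)$ in (6) such that $\rho=\langle\eta,u\rangle/3$. Then $|\rho|\le\frac12$, and $m$ is continuous in $\tau$. Now fix $\tau$ such that
$$\frac{3\tau}{\|h^\tau\|}=\frac{mp-m'q}{W}. \tag{8}$$
Such a $\tau$ exists by the intermediate value theorem. The right side lies in $(-1,1)$, while the left side tends to $\pm3/\|\eta\|$ as $\tau\to\pm\infty$, and $3/\|\eta\|\in[2,\infty]$.

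Put $s_j=3\langle g_j,u\rangle\in[-1,1]$. Splitting $g_j$ and $\eta$ into components along and orthogonal to $u$ gives
$$y_j=1+\rho s_j+e_j,\qquad e_j^2\le\tfrac19(1-s_j^2)\big(\tfrac94-9\rho^2\big)=(1-s_j^2)\big(\tfrac14-\rho^2\big).$$
With $\theta=3W/(2\|h^\tau\|)$, equation (8) gives $\theta v_j^\tau=\frac12(mp-m'q+Ws_j)$. So Lemma 2(ii) applies to the pair $(Yy_j,\theta v^\tau_j)$.

Take $a=z_j$ and $b=(\theta/Y)\delta_j$ in (7). The left side becomes $\theta^2\|h_j^\tau\|^2$. Summing over $j$, and using $\langle z,\delta\rangle=0$ and (5), we find
$$\tfrac94W^2\le\frac{\theta^2}{2Y^2}\,\Phi''+(1-mm')\|z\|^2 .$$
Since $\|z\|<1$, Lemma 2(i) yields $\Phi''>0$. $\square$

**Proposition 1** *Theorem 1(a) holds.*

**Proof** Take $\bar z=0$. For $\|z\|\le1$, the map $\eta\mapsto y(\eta)\circ z$ is a contraction with factor $1/3$. Its fixed point is continuous in $z$ and has norm at most $\frac32\|z\|$. Under this correspondence the closed and the open unit ball are mapped onto
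$$\mathcal E=\{\eta\mid\|\eta\|\le\tfrac32,\ \Phi(\eta)\le1\},\qquad \mathcal E^\circ=\{\eta\mid\|\eta\|<\tfrac32,\ \Phi(\eta)<1\}.$$
So $\mathcal E^\circ$ is open and connected, with closure $\mathcal E$.

Call a pair of points of $\mathcal E^\circ$ *good* if the segment joining them lies in $\mathcal E^\circ$. The good pairs form a nonempty open subset of $\mathcal E^\circ\times\mathcal E^\circ$. By Lemma 3, on the segment of a good pair $\Phi$ is maximal at an endpoint. This bound passes to limits, so the good pairs also form a relatively closed set. By connectedness all pairs are good. Hence $\mathcal E$ is convex. So are $\mathcal K$, its intersection with the transformed column-wise constraints, and $\mathcal X$, an affine image of $\mathcal K$.

For the algorithm we use the following result [8, Sect. 4.3]. Given a membership test for a convex body, an inscribed ball and a circumscribed ball, one can find a point of the body that minimizes a linear function up to an additive error $\varepsilon'$, in time polynomial in the encoding length and $\log(1/\varepsilon')$.

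Membership of $\mathcal K$ can be tested exactly. Linear programming gives a ball in $\mathcal U$ of radius $\varrho\ge2^{-\mathrm{poly}(L)}$, whose centre $z^c$ has norm at most $\frac12$. The map $z(\eta)$ is $4$-Lipschitz on $\|\eta\|\le\frac32$, so $\mathcal K$ contains the ball of radius $\varrho/4$ around $\eta(z^c)$. Since $\pi(z^*)\ge\frac12\pi(0)$, it suffices to take $\varepsilon'=\frac12\varepsilon|c|^T\pi(0)$. $\square$

**Remark 1** The coordinates $\eta$ and the functions $y_j$ do not depend on the matrices $F_j$. Therefore $\mathcal X$ remains convex under any number of joint constraints (1), each with $\sigma\le1/3$. The case of no joint constraint is the convexity of the set of stationary distributions in [4, Proposition 1], for irreducible chains. $\square$

**Example 1** In the three-state Example 7 of [4], replace the three separate ellipsoids by the requirement that the sum of their quadratic forms is at most 1. The norms of $\nabla\log\pi_i(0)$ are approximately $0.055$, $0.217$ and $0.095$. So Proposition 1 applies, even if the joint ellipsoid is enlarged by a factor $1.5$. $\square$

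## 4 Markov chains with bounded sensitivity

This section proves Theorem 1(b). We first bound the maximal sensitivity by the nominal one.

**Lemma 4** *If $\sigma<1/2$, then $\kappa\le\sigma/\big((1-\sigma)(1-2\sigma)\big)\le1/(1-2\sigma)$.*

**Proof** Take $\bar z=0$ and $z\in\mathcal U$. From $\eta=y\circ z$ we get $\|\eta\|\le\max_jy_j\le1+\sigma\|\eta\|$. Hence
$$\frac{1-2\sigma}{1-\sigma}\le y_j\le\frac1{1-\sigma}.$$
Move $z$ in a unit direction $\delta$. By (5), the derivative $v$ of $y$ satisfies $\|v\|_\infty\le\sigma\big(1/(1-\sigma)+\|v\|_\infty\big)$, so $\|v\|_\infty\le\sigma/(1-\sigma)^2$. The derivative of $\log\pi_j$ is $v_j/y_j$. $\square$

### 4.1 Covering a neighbourhood by convex sets

Let $K\ge\kappa$ be a positive integer. Fix a rational base point $\bar z\in\mathcal U$ and a rational $\gamma\in(0,\frac12)$. Consider the convex set
$$\mathcal D=\{\eta\mid \|\eta\|\le4,\ \ \tfrac12\le y_j(\eta)\le2,\ \ \eta_j\in y_j(\eta)(Z_j-\bar z_j)\text{ for all }j\}.$$

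We need the following consequence of the deterministic sampling theorem in [5, Sect. 4]. If a matrix $V$ has spectral norm at most $1$ and squared Frobenius norm at most $k\ge1$, then there is a diagonal matrix $S$ with $O(k)$ nonzero entries such that $V^TS^2V-V^TV$ has spectral norm at most $\frac12$.

**Lemma 5** *One can list $(KN/\gamma)^{O(K^2)}$ compact convex subsets of $\mathcal D\cap\mathcal K$, each with a polynomial-time exact separation routine, that cover $\{\eta\in\mathcal D\mid\Phi(\eta)\le1-\gamma\}$.*

**Proof** By (5), on $\mathcal D$ we have
$$\Phi''\ge\sum_j\Big(\|\delta_j\|^2-\frac{4v_j^2}{y_j^2}\|z_j\|^2\Big)\ge\sum_j\frac{\frac12\|h_j\|^2-v_j^2\big(\|z_j-\bar z_j\|^2+4\|z_j\|^2\big)}{y_j^2}.$$
Since $\|z_j-\bar z_j\|\le2\|\eta_j\|$, it follows that
$$\nabla^2\Phi(\eta)\succeq\tfrac18I-M(\eta),\qquad M(\eta)=\sum_jb_jg_jg_j^T,\qquad b_j=144\big(\|\eta_j\|^2+\|\bar z_j\|^2\big). \tag{9}$$
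The trace of $M=M(\eta)$ is at most $\Lambda=144\cdot17K^2$.

Apply the sampling theorem to the matrix with rows $\sqrt{b_j}\,g_j^T(M+\frac18I)^{-1/2}$, with $k=8\Lambda$. It gives a matrix $\hat M=\sum_{j\in J}\hat b_jg_jg_j^T$, with $\hat b_j\ge0$ and $|J|=O(K^2)$, such that
$$-\tfrac12\big(M+\tfrac18I\big)\preceq\hat M-M\preceq\tfrac12\big(M+\tfrac18I\big).$$
Thus $M\preceq2\hat M+\frac18I$ and $\hat M\preceq2\Lambda\Pi_J$, where $\Pi_J$ is the orthogonal projection onto the span of $\{g_j\mid j\in J\}$. So the $N^{O(K^2)}$ sets
$$\mathcal D_J=\{\eta\in\mathcal D\mid M(\eta)\preceq\tfrac18I+4\Lambda\Pi_J\}$$
cover $\mathcal D$. Each is convex, because $h^TM(\eta)h$ is a convex quadratic in $\eta$ for every $h$.

For each $J$, take a rational grid of $(K/\gamma)^{O(K^2)}$ points $w$ in the range of $\Pi_J$, such that every vector of norm at most $4$ in that range is within $\gamma/(2\Lambda)$ of a grid point. Define
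$$\mathcal C_{J,w}=\{\eta\in\mathcal D_J\mid\Phi(\eta)+2\Lambda\|\Pi_J\eta-w\|^2\le1\}.$$
By (9), the function in this constraint is convex on $\mathcal D_J$. These sets are therefore convex, lie in $\mathcal K$, and have the covering property.

To separate a rational point, first test the constraints of $\mathcal D$. Next test the matrix inequality by symmetric Gaussian elimination. If it fails, we obtain a vector $h$ and hence a violated convex quadratic constraint. Otherwise the point lies in $\mathcal D_J$, and a violation of the last constraint is separated by its gradient. $\square$

**Lemma 6** *Given $n$ rational polyhedra in $\mathbb R^d$, one can compute a list of at most $n(KN/\gamma)^{O(K^2)}$ points of $\mathcal D\cap\mathcal K$ with the following property. Let $\mathcal W=z'+\gamma\,\mathcal U$ be contained in $(1-\gamma)\mathcal U$, let $\frac12\bar x\le\pi(z)\le2\bar x$ on $\mathcal W$, and let the polyhedra cover $\eta(\mathcal W)$. Then some polyhedron contains both a listed point and a point of $\eta(\mathcal W)$.*

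**Proof** Intersect each polyhedron with each set of Lemma 5, and let $n'$ be the number of intersections. They cover $\eta(\mathcal W)$, since this set lies in $\mathcal D$ and satisfies $\Phi\le1-\gamma$. On $\mathcal D$, the map $z(\eta)$ is Lipschitz with constant $2+16K\le18K$. Hence some intersection contains a part of $\eta(\mathcal W)$ of volume at least
$$\frac1{n'}\Big(\frac\gamma{18K}\Big)^d\operatorname{vol}\mathcal U,\qquad\text{where }\operatorname{vol}\mathcal U\ge2^{-\mathrm{poly}(L)}.$$
With exact separation, the ellipsoid method [8, Sect. 3.2] either finds a point of a bounded convex set or certifies that its volume is below a prescribed bound. Run it on every intersection, and list the points found. $\square$

Each run takes time polynomial in the encoding length of its data and of the volume bound. The method rounds its centres, so the listed points have length polynomial in $L$, $\log n'$ and $\log(K/\gamma)$.

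### 4.2 The approximation scheme

**Proposition 2** *Theorem 1(b) holds.*

**Proof** By Lemma 4, only the first assertion remains. Put
$$\operatorname{dist}(z,z')=\max_i|\log\pi_i(z)-\log\pi_i(z')|.$$
This is at most $K\|z-z'\|$ on the convex set $\mathcal U$. The algorithm follows the unknown segment from $0$ to $z^*$ with lists of base points.

*Covering by polyhedra.* At any base point, the ball $\|\eta\|\le4$ is covered by the polyhedra
$$\{\eta\mid |\langle g_i,\eta-w\rangle|\le\tfrac1{20}\text{ for all }i\}, \tag{10}$$
where $w$ runs over the $N^{O(K^2)}$ sums of at most $6400K^2$ vectors $\pm g_i/(20K^2)$. To see this, fix $\eta$ and start from $w=0$, as in [19]. While an inequality is violated, add the corresponding signed vector to $w$. Each step decreases $\|\eta-w\|^2$, which is initially at most $16$, by at least $1/(400K^2)$.

For two points of $\mathcal D\cap\mathcal K$ in one polyhedron (10), the values $y_i\ge\frac12$ differ by at most $0.1$. Their images in $\mathcal U$ therefore have $\operatorname{dist}\le0.2$.

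*Lists of base points.* Let $\gamma_0=1/(10K)$ and $\mathcal L_0=\{0\}$. For $t=0,\dots,10K-3$, apply Lemma 6 at every $\bar z\in\mathcal L_t$, with $\gamma=\gamma_0$ and the polyhedra (10). Let $\mathcal L_{t+1}\subseteq\mathcal U$ consist of all resulting points $z(\eta)$.

We claim that $\mathcal L_t$ contains a point $\bar z$ with $\operatorname{dist}(\bar z,t\gamma_0z^*)\le0.3$. This is clear for $t=0$. Given such a point, consider
$$\mathcal W=(t+1)\gamma_0z^*+\gamma_0\mathcal U\subseteq(1-\gamma_0)\mathcal U .$$
Its points are within distance $0.3+0.2<\log2$ of $\bar z$. By Lemma 6, some point of $\mathcal L_{t+1}$ is within distance $0.2$ of $\mathcal W$, and hence within distance $0.3$ of $(t+1)\gamma_0z^*$. This proves the claim.

*The last step.* We may assume $c\neq0$. At every $\bar z\in\mathcal L_{10K-2}$, apply Lemma 6 with $\gamma=\varepsilon/(12K)$. As polyhedra take $O(1/\varepsilon)$ slabs covering $\mathcal D$, on each of which the affine function $c^T(\bar x\circ y(\eta))$ varies by at most $\frac14\varepsilon|c|^T\bar x$. Return the best point found.

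Let $\bar z$ be the point provided by the claim, and let $\mathcal W=(1-2\gamma)z^*+\gamma\,\mathcal U$. Both $z^*$ and all points of $\mathcal W$ differ from $(1-2\gamma_0)z^*$ by at most $2\gamma_0$ in norm. They are thus within distance $0.5$ of $\bar z$. So Lemma 6 applies, and $\bar x\le2\pi(z^*)$. Every $z\in\mathcal W$ has $\operatorname{dist}(z,z^*)\le3K\gamma=\varepsilon/4$. The error of the returned point is therefore at most
$$\big(e^{\varepsilon/4}-1+\tfrac12\varepsilon\big)|c|^T\pi(z^*)\le\varepsilon|c|^T\pi(z^*).$$

*Running time.* Each of the $10K-2$ rounds multiplies the size of the list by $(KN)^{O(K^2)}$. The vectors $g_i$ are obtained from linear systems, so each round multiplies the encoding length of a base point by at most a polynomial in $KL$. All base points thus have length $(KL)^{O(K)}$. The last step needs $(KN/\varepsilon)^{O(K^2)}$ runs of the ellipsoid method per base point. This gives the stated bound. $\square$

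## 5 Markov chains beyond the thresholds

This section proves Theorem 1(c)–(e). We use continuous-time chains with a reference state $0$. Dividing all rates by a large number gives discrete-time chains with the same stationary distributions. Sensitivities are computed from
$$\nabla\log\pi_i=\tilde g_i-\sum_j\pi_j\tilde g_j,\qquad \tilde g_i=\nabla\log(\pi_i/\pi_0). \tag{11}$$

**Example 2** Let $\frac13<a<\min\{\bar\sigma,\frac12\}$ be rational. For $j=1,2$, let the rate $0\to j$ be $M$ and the rate $j\to0$ be $1-a\alpha_j$. The region is given by $0\le\alpha_j\le\frac32$ and $\frac12(\alpha_1^2+\alpha_2^2)\le1$. Then
$$\frac{\pi_j}{M\pi_0}=\psi(\alpha_j),\qquad\psi(\alpha)=\frac1{1-a\alpha}.$$
At the nominal point, $\tilde g_1$ and $\tilde g_2$ are orthogonal and have length $a\sqrt2$. By (11), $\sigma\to a$ as $M\to\infty$. Fix $M$ such that $\sigma<\bar\sigma$.

The boundary point with $\alpha_1=1+\tau$ has $\alpha_2=1-\tau-\tau^2+O(\tau^3)$. There,
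$$\psi(\alpha_1)+\psi(\alpha_2)=2\psi(1)+\mu\tau^2+O(\tau^3),\qquad \mu=\psi''(1)-\psi'(1)=\frac{a(3a-1)}{(1-a)^3}>0. \tag{12}$$
For small $\tau>0$, the midpoint of $(\psi(\alpha_1),\psi(\alpha_2))$ and $(\psi(\alpha_2),\psi(\alpha_1))$ has both coordinates above $\psi(1)$, and so is not attainable. The map $\pi\mapsto(\pi_1,\pi_2)/(M\pi_0)$ preserves convexity. Hence $\mathcal X$ is not convex. $\square$

The reductions use the following variant of the constructions in [13], [14].

**Lemma 7** *From a 3-SAT formula with $n=k\ell$ variables one can construct, in polynomial time, a polytope $Q\subseteq[0,1]^r$ with interior point $\omega^0=\frac12\mathbf 1$, and linear functions $t_1,\dots,t_k,s$, with the following properties. All coefficients are nonnegative. They sum to at most $\frac13$ for each $t_i$, and to at most $\frac k9$ for $s$. The minimum of $\Delta=s-\sum_it_i^2$ over $Q$ is $0$ if the formula is satisfiable, and at least $\Delta_0=16^{-\ell-1}$ otherwise.*

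**Proof** Use coordinates $b_{il}\in[0,1]$, for $i\le k$ and $l\le\ell$, to represent the variables. Require the three literal values ($b$ or $1-b$) of each clause to sum to at least $1$. For $l<m$ add coordinates $u_{ilm}$ with $\max\{0,b_{il}+b_{im}-1\}\le u_{ilm}\le1$. Put
$$t_i=\sum_l4^{-l}b_{il},\qquad s=\sum_i\Big(\sum_l16^{-l}b_{il}+2\sum_{l<m}4^{-l-m}u_{ilm}\Big).$$
We have
$$b_{il}b_{im}-u_{ilm}\le\min\{b_{il}b_{im},(1-b_{il})(1-b_{im})\}\le b_{il}(1-b_{il}).$$
Since $\sum_{m>l}4^{-m}\le\frac13 4^{-l}$, it follows that $\Delta\ge\frac13\sum_{i,l}16^{-l}b_{il}(1-b_{il})$.

A satisfying assignment, with $u_{ilm}=b_{il}b_{im}$, gives $\Delta=0$. If there is none, then every point of $Q$ has some $b_{il}\in[\frac13,\frac23]$, since otherwise rounding would satisfy all clauses. In that case $\Delta\ge\frac2{27}16^{-\ell}\ge\Delta_0$. $\square$

Below, $C$ is a sufficiently large constant, and
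$$\lambda=\frac{\Delta_0}{Ckr},\qquad f(\omega)=\frac{\lambda^3}r\sum_{l=1}^r(\omega_l-\omega_l^0)^2\le\lambda^3 .$$
The vector $\omega-\omega^0$ will be part of the parameter of one state.

Each reduction has $c^T\pi=\pi_0(V-H)$ for a number $V$ and a function $H$ on $\mathcal U$. For some $\gamma>0$, we will have $\max H\ge V+\gamma$ for satisfiable formulas, and $\max H<V$ for the others. If
$$\varepsilon<\gamma\min_{\mathcal U}\pi_0\,/\,\|c\|_\infty, \tag{13}$$
then an $\varepsilon$-solution has negative value exactly when the formula is satisfiable.

**Proposition 3** *Theorem 1(c) holds.*

**Proof** Nonconvexity is shown in Example 2. For hardness, modify that example using Lemma 7 with $k=1$. State 1 receives the parameter $(\alpha_1,\omega-\omega^0)$, subject to $\omega\in Q$ and $0\le\alpha_1\le1+\lambda t_1(\omega)$. Its exit rate becomes $1-a(\alpha_1-\nu\lambda^2s(\omega))$, where $\nu=\mu/\psi'(1)$. For state 2 we require $0\le\alpha_2\le1$. The joint constraint is
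$$\tfrac12(\alpha_1^2+\alpha_2^2)+f(\omega)\le1 .$$
The gradient of $\lambda^2s$ has norm at most $\sqrt{\lambda r}\le C^{-1/2}$, and the nominal rates change by $O(\lambda^2)$. So $\sigma<\bar\sigma$ for large $C$, uniformly in the formula.

Let $H=(\pi_1+\pi_2)/(M\pi_0)=\psi(\alpha_1-\nu\lambda^2s)+\psi(\alpha_2)$, and fix $\omega$. If $\alpha_1=1+\tau$ with $0\le\tau\le\lambda t_1$, the expansion (12) gives
$$H\le2\psi(1)+\mu\tau^2-\mu\lambda^2s+O(\lambda^3).$$
Equality holds, up to $O(\lambda^3)$, for the largest feasible $\alpha_2$. If $\alpha_1\le1$, the bound with $\tau=0$ holds by monotonicity. Hence
$$\max_{\mathcal U}H=2\psi(1)-\mu\lambda^2\min_Q\Delta+O(\lambda^3).$$
For large $C$ we can take $V=2\psi(1)-\frac12\mu\lambda^2\Delta_0$ and $\gamma=\frac14\mu\lambda^2\Delta_0$. Then (13) holds with $\log(1/\varepsilon)=O(n)$. $\square$

**Proposition 4** *Theorem 1(e) holds.*

**Proof** In this proof all implied constants are absolute. Apply Lemma 7, and put
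$$\tilde t_i=t_i-t_i(\omega^0),\qquad T=\sum_i\tilde t_i^2,\qquad \tilde s=\Delta+T .$$
Then $\tilde s$ is affine, its coefficients have absolute sum $O(k)$, and $0\le\tilde s\le k$ on $Q$.

The states are $0$, a state $R$, and $2k$ *leaves* $i^\pm$. State $0$ has the parameter $\omega-\omega^0$ with $\omega\in Q$, and each leaf $j$ has a parameter $z_j\in[-2,2]$. The rates are as follows.

| Transition | Rate |
|---|---|
| $0\to i^\pm$ | $1\pm\lambda\tilde t_i$ |
| $0\to R$ | $1-\lambda^2\tilde s/8$ |
| leaf $j\to R$ | $(2+z_j)/4$ |
| leaf $j\to0$ | $(2-z_j)/4$ |
| $R\to0$ | $1$ |

The joint constraint is
$$\frac1{2k}\sum_{\text{leaves }j}z_j^2+\frac{\lambda^2T}{2k}+f(\omega)\le1. \tag{14}$$
The balance equations give $\pi_{i^\pm}/\pi_0=1\pm\lambda\tilde t_i$ and
$$H=\frac{\pi_R}{\pi_0}=1+k-\frac{\lambda^2\tilde s}8+\frac14\sum_{i,\pm}(1\pm\lambda\tilde t_i)z_{i^\pm}.$$
For fixed $\omega$, Cauchy–Schwarz shows that the maximum of the last term is
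$$\frac k2\sqrt{\Big(1-\frac{\lambda^2T}{2k}-f\Big)\Big(1+\frac{\lambda^2T}k\Big)}=\frac k2+\frac{\lambda^2T}8+O(k\lambda^3),$$
and the maximizer satisfies $|z_j|\le2$. Hence
$$\max_{\mathcal U}H=1+\tfrac32k-\tfrac18\lambda^2\min_Q\Delta+O(k\lambda^3).$$
For large $C$ we can take $V=1+\frac32k-\lambda^2\Delta_0/16$ and $\gamma=\lambda^2\Delta_0/32$. Both $1/\pi_0$ and $\|c\|_\infty$ are $O(k)$. So (13) holds with
$$1/\varepsilon=2^{12n/k}\,\mathrm{poly}(n). \tag{15}$$

It remains to bound $\kappa$. Consider a direction of unit length in the norm (14). The derivatives of the vectors $(z_j)$ and $(\lambda\tilde t_i)$ have Euclidean length at most $\sqrt{2k}$, and the derivative of $\lambda^2\tilde s$ is $O(k\sqrt{\lambda r})=O(k)$. Thus $\|\nabla H\|=O(k)$, while $H\ge k/3$ on $\mathcal U$. So $\|\tilde g_R\|=O(1)$ and $\|\tilde g_{i^\pm}\|=O(\sqrt k)$. By (11), $\kappa\le C_1\sqrt k$ for an absolute constant $C_1$.

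Given $K\ge C_1$, take $k=\lfloor K^2/C_1^2\rfloor$ and pad $n$ to a multiple of $k$. By (15), an algorithm as in (e) solves 3-SAT in time $2^{24\beta C_1^2n}\mathrm{poly}(n)$. For small $\beta$ this contradicts the hypothesis. $\square$

**Proposition 5** *Theorem 1(d) holds.*

**Proof** Start from the instance of Proposition 4 with $k=n$, so that $1/\gamma$ is polynomial in $n$. Denote its parameter by $z$ and its norm by $\|z\|$, and keep $H(z)$ and $V$. We add a parameter that hides the large sensitivity at the nominal point.

Fix a rational $\xi\in(0,1)$ with $1/(2\sqrt{1-\xi})<\bar\sigma$, and let $\vartheta=1/(C'k)$ for a large constant $C'$. Give state $0$ an extra parameter $\alpha\in[0,1]$. Multiply all rates out of $0$ by $\vartheta^2$. Then add $1-\alpha$ to the rate $0\to R$, and $\vartheta(1-\alpha)$ to the rate from $0$ to each leaf. The new joint constraint is $(1-\xi)\alpha^2+\xi\|z\|^2\le1$. The chain remains irreducible, and
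$$\frac{\pi_{i^\pm}}{\pi_0}=\vartheta(1-\alpha)+\vartheta^2(1\pm\lambda\tilde t_i),\qquad \frac{\pi_R}{\pi_0}=(1-\alpha)\Big(1+\vartheta\sum_{\text{leaves }j}\frac{2+z_j}4\Big)+\vartheta^2H(z).$$
At the nominal point, $\pi_0=\frac12+O(\vartheta k)$ and $\tilde g_j=-\nabla\alpha+O(\vartheta k)$ for all $j\ne0$, with constants depending only on $\xi$. By (11),
$$\sigma=\frac1{2\sqrt{1-\xi}}+O(1/C')<\bar\sigma .$$

Summing over the leaves shows that $\pi_0(1-\alpha)$ is linear in $\pi$. So we can choose $c$ such that $c^T\pi=\pi_0(V-\hat H)$, where
$$\hat H=\vartheta^{-2}\pi_R/\pi_0-(2\vartheta^{-2}+\Gamma)(1-\alpha)\le H(z)-\Gamma(1-\alpha),$$
and $\Gamma>0$ is chosen next. For $\alpha=1$ we recover the old region, with $\hat H=H$.

For any feasible $(\alpha,z)$, the point $\theta z$ with $\theta=(1+2(1-\alpha)/\xi)^{-1/2}$ lies in the old region, and $1-\theta\le(1-\alpha)/\xi$. The function $\theta\mapsto H(\theta z)$ is a quadratic with coefficients $O(k)$. A suitable $\Gamma=O(k/\xi)$ therefore gives $\hat H\le H(\theta z)$.

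Hence $\max\hat H$ equals the old maximum of $H$. The numbers $1/\gamma$, $1/\pi_0$ and $\|c\|_\infty$ are polynomially bounded in $n$. So (13) holds with $1/\varepsilon=\mathrm{poly}(n)$. $\square$

**Remark 2** The matrices $B_j$ in these reductions are not injective, but this is inessential. For each coordinate $\omega_l$ add a state, which is entered from $0$ at rate $\iota$ and returns to $0$ at rate $1$. Let the state that owns $\omega$ enter it at an additional rate $\iota^2\omega_l$, deducted from the rate $1\to0$ in Proposition 3. The old ratios $\pi_j/\pi_0$ do not change. As $\iota\to0$, the mass and the vectors $\tilde g$ of the new states vanish, so a small $\iota$ of polynomial length preserves the bounds on $\sigma$ and $\kappa$. Then (1) is an ellipsoid in the transition rates themselves. $\square$

## 6 Final remarks

Sections 3 and 4 use the chain only through Lemma 1. That lemma holds for any nonsingular linear system with a positive solution, in which column $j$ is affine in $z_j$. Parts (a) and (b) therefore also apply to the mean sojourn times of [4, Sect. 3.2], provided these are finite and positive on $\mathcal U$ and replace $\pi$ in (3).

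The constants in Theorem 1(b) are large, and we do not propose that scheme for practical use. By part (e), the order $K^2$ of its exponent of $1/\varepsilon$ is optimal under the Exponential Time Hypothesis. We do not know whether the order $K^3$ of the other exponent is needed.

Three further questions remain open. The boundary value $\bar\sigma=1/2$ is covered by neither (b) nor (d). Our hardness proofs use column-wise polytopes, so the computational thresholds might be larger for an ellipsoid alone. Finally, we have not treated ellipsoids with cross terms between states, or parameters shared by several states, such as the arrival rate in [4, Sect. 5].
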